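# The Exact Value of a Locally Private Dataset in High-Dimensional Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer of sensitive data wants to know how much the data can improve prediction when it is privatized as well as possible. For sample sizes proportional to the dimension $d$, existing results leave this open: *(i)* exact risk formulas describe one mechanism combined with one estimator; *(ii)* lower bounds over all mechanisms lose constant factors, and the benefit of transfer is itself a constant factor. We determine the optimal Bayes risk of multi-source Gaussian linear regression under covariate and model shift, over all estimators and all locally private protocols whose server broadcasts $o(d^2)$ bits. The optimum is the value of a convex program in population quantities. It is the same for pure and zero-concentrated differential privacy, and an efficient protocol attains it. For isotropic features, a record with budget $\rho$ is worth exactly $1-e^{-2\rho/d}$ non-private records. We also determine the optimum over one-shot releases, which can be strictly worse. The main technical contribution is a lower bound over arbitrary mechanisms that stays exact in the proportional regime.

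## 1 Introduction

What is a private dataset worth? Kovačević, Cyffers, Sarao Mannelli and Mondelli (2026) recently answered this question for one pipeline. Each auxiliary record is perturbed by Gaussian noise, and the target fits a weighted ridge estimator. Their deterministic equivalent predicts the resulting risk from population quantities, so that datasets can be selected before they are accessed. To privatize features, they use a budget of order at least $d$, and they suggest that better privacy primitives could improve the tradeoff.

Such a formula cannot distinguish a poor dataset from a poorly privatized one. Minimax theory for local privacy does cover all mechanisms (Duchi et al., 2018; Duchi and Rogers, 2019; Barnes et al., 2020), but only up to constants. In the proportional regime, the risk is of constant order with or without the auxiliary data, so these bounds cannot guide the decision either. This leads to the following question:

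> *What is the smallest target risk that any local privacy mechanism and any estimator can obtain from given heterogeneous datasets?*

Our contributions are as follows.

- **Optimal risk.** For protocols with any number of rounds and $o(d^2)$ broadcast bits, the optimal risk is the value of an explicit convex program (Theorem 1). The covariances need not commute, and the problem may be overparameterized.
- **Optimal mechanism and dataset selection.** The optimal release is a reverse water-filling of the features. With isotropic features, privacy amounts exactly to keeping a fraction $1-e^{-2\rho/d}$ of the records. A dataset with budget $o(d)$ has no value (Corollary 2).
- **One-shot releases.** We characterize the optimum over all non-interactive mechanisms (Theorem 3) and show that feedback can strictly improve on it (Corollary 4).

In a basic example, the optimal risk is ten times smaller than that of the Gaussian mechanism with tuned ridge regression, at the same budget (Table 1).

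## 2 Related work

**Exact asymptotics for transfer and privacy.** Precise risks under distribution shift are known for least squares and interpolators (Yang et al., 2025; Song et al., 2024). Dwork et al. (2024) analyze specific centrally private algorithms in the proportional regime. The closest work is that of Kovačević et al. (2026), whose model we adopt. They prove that weighted ridge regression is Bayes-optimal for one fixed release, namely labels with Gaussian noise. We optimize over the release as well.

**Limits of local privacy.** Order-optimal bounds for large budgets appear in Bhowmick et al. (2018), Duchi and Rogers (2019) and Barnes et al. (2020), the last through Fisher information. For recent rates in private regression, see Chen et al. (2025) and Auddy et al. (2026). Exact optimality is known for unbiased mean estimation (Asi et al., 2022) and in classical parametric asymptotics (Steinberger, 2024). Dagan and Feldman (2020) show that interaction can be necessary for local learning. Cairney-Leeming et al. (2026) identify $\rho\asymp d$ as the threshold for reconstructing a record. For Gaussian features, their bound on the relative reconstruction error is $e^{-2\rho/d}$, and Step 6 of our proof is a matrix version of it.

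**Techniques.** We remove posterior correlations with weak side information (Montanari, 2008; Eldan, 2020), and we apply the Cramér–Rao inequality conditionally on the observations (Bacharach et al., 2019). That concentration of quadratic forms yields Marchenko–Pastur equations is classical (Bai and Zhou, 2008). Our estimator is a form of generalized approximate message passing (Rangan, 2011). The new ingredient is a deterministic equivalent for the posterior Fisher matrix of an arbitrary adaptive mechanism.

## 3 Preliminaries

**Linear model for transfer learning.** There are $C$ clients and an unknown $\theta\sim\mathcal N(0,I_p)$. Client $c$ holds $n_c$ records $(z_i,y_i)$, where
$$y_i=a_i^\top\theta+\sigma_c\varepsilon_i,\qquad a_i=W_c^\top z_i/\sqrt d .$$
The $z_i\sim\mathcal N(0,I_d)$, the $\varepsilon_i\sim\mathcal N(0,1)$ and $\theta$ are independent, and $W_c\in\mathbb R^{d\times p}$ is known.

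This contains the model of Kovačević et al. (2026) with Gaussian features, noise and priors. There, client $c$ has features $\Sigma_c^{1/2}z_i$ and regression vector $\beta+\delta_c$, with $\delta_1=0$, $\beta\sim\mathcal N(0,r_\beta^2I/d)$ and $\delta_c\sim\mathcal N(0,r_{\delta_c}^2I/d)$. To recover it, take $\theta=\sqrt d\,(\beta/r_\beta,\delta_2/r_{\delta_2},\dots,\delta_C/r_{\delta_C})$ and $W_c\theta=\sqrt d\,\Sigma_c^{1/2}(\beta+\delta_c)$. We call this the *transfer model*.

**Privatizing data.** Each record belongs to one user. A *protocol* has a public random seed and finitely many rounds. In each round, the server broadcasts a function of the seed and the earlier messages. Each user then sends a message computed from its record, its private coins, the seed and the broadcasts so far. Messages take values in arbitrary standard Borel spaces. The *transcript* consists of the seed, the broadcasts and the messages.

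**Definition (Private protocol).** A protocol is *private* if its transcript is $\rho_c$-zCDP (Bun and Steinke, 2016) in each record of client $c$. That is, replacing the record changes the law of the transcript by at most $\alpha\rho_c$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

A client without privacy constraints, such as the target, has $\rho_c=\infty$. Pure $\rho$-differential privacy implies $\rho$-zCDP, since it bounds all Rényi divergences by $\rho$.

A protocol *broadcasts $\ell$ bits* if the sequence $F$ of broadcasts takes at most $2^\ell$ values. It is *one-shot* if $\ell=0$. The condition $\ell=o(d^2)$ allows $o(d/\log d)$ model updates at polynomial precision.

**Assumptions.** The number $C$ and a constant $L$ are fixed, while $d\to\infty$. All other parameters may depend on $d$, subject to
$$p\le Ld,\quad d/L\le n_c\le Ld,\quad \|W_c\|\le L,\quad 1/L\le\sigma_c\le L,\quad \rho_c\in[0,Ld]\cup\{\infty\}.$$

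**Prediction risk.** An estimator is any function $\hat\theta$ of the transcript. Given $W_0\in\mathbb R^{d\times p}$ with $\|W_0\|\le L$, its risk is
$$\operatorname{Risk}(\hat\theta)=d^{-1}\,\mathbb E\|W_0(\hat\theta-\theta)\|^2 .$$
In the transfer model we take $W_0=W_1$, which gives $\mathbb E\|\hat\beta-\beta\|_{\Sigma_1}^2$. We write
$$\tau(X)=\operatorname{Tr}(X)/d,\quad S_c=W_c^\top W_c,\quad s_c=\sigma_c^2+\tau(S_c),\quad\alpha_c=n_c/d,\quad n=\textstyle\sum_cn_c .$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The positive and negative parts of $X$ are $X_+$ and $X_-$.

## 4 Theoretical results

Both characterizations involve the convex set
$$\mathcal G(\rho)=\{G\in\mathbb R^{d\times d}:\ 0\preceq G\preceq I,\ \det(I-G)\ge e^{-2\rho}\}.$$
A matrix $G$ describes which fraction of the feature variance is revealed in each direction.

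### 4.1 Protocols with feedback

**General characterization.** Let $\mathcal R^{\rm fb}$ be the minimum of $\tau(S_0Q)$ over $G_c\in\mathcal G(\rho_c)$ and $t_c\geq0$, subject to
$$Q=\Big(I+\sum_c\alpha_ct_cW_c^\top G_cW_c\Big)^{-1},\qquad t_c\le\frac1{\sigma_c^2+\tau(S_cQ)}.\tag{1}$$

**Theorem 1 (Optimal risk under local privacy).**

*(i) For every sequence of private protocols that broadcast $o(d^2)$ bits, and every sequence of estimators,*
$$\operatorname{Risk}(\hat\theta)\ge\mathcal R^{\rm fb}-o(1).$$

*(ii) For every $\gamma>0$ and all large $d$, some protocol and polynomial-time estimator have $\operatorname{Risk}(\hat\theta)\le\mathcal R^{\rm fb}+\gamma$. The protocol has a bounded number of rounds, broadcasts $O(d\log d)$ bits, and is purely $\rho_c$-differentially private for the records of client $c$.*

*Idea of the proof.* For (ii), each user releases $G_c^{1/2}z_i+(I-G_c)^{1/2}\xi_i$ with Gaussian $\xi_i$, after truncating the likelihood ratio. This costs about $-\frac12\log\det(I-G_c)$. A scalar costs only $O(\log d)$, so users can also report their residuals under the current model almost for free. The server correlates these accurate residuals with the noisy features.

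For (i), the posterior covariance dominates the inverse of the posterior Fisher matrix. This matrix is built from the posterior means and covariances of the features, about which we assume nothing. However, the true features are Gaussian, and the quadratic forms of a large block of them concentrate at speed nearly $d^2$. This survives a union bound over all broadcasts and passes to posterior means, which gives a Marchenko–Pastur equation. A second Cramér–Rao inequality gives the constraint on $t_c$, and privacy gives $G_c\in\mathcal G(\rho_c)$. The details are in Appendices B.1 and B.3. ∎

**Optimal mechanism and dataset selection.** Removing client $c$ is the same as setting $\rho_c=0$. The value of any collection of datasets is therefore a difference of two values of (1), and computing it requires no access to the records.

**Corollary 2 (Value of a private dataset).**

*(a) The program (1) is convex in the variables $(t_c,t_cG_c)$.*

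*(b) Removing a client with $\rho_c=o(d)$ changes $\mathcal R^{\rm fb}$ by $o(1)$.*

*(c) $\mathcal R^{\rm fb}$ is at most the value of the non-private program with sample sizes*
$$n_c^{\rm eff}=n_c\big(1-e^{-2\rho_c/d}\big).$$
*Equality holds in the transfer model when every $\Sigma_c$ is a multiple of the identity, for all noise levels and model shifts.*

By (b), no mechanism covered by Theorem 1 avoids the budget of order $d$ used by Kovačević et al. (2026).

Dualizing the $C$ scalar constraints in (1) describes the optimal mechanism. If $t_c>0$, then $G_c$ maximizes $\tau(\Lambda_cG)$ over $\mathcal G(\rho_c)$, where $\Lambda_c=W_cQ(S_0+\sum_{c'}\mu_{c'}S_{c'})QW_c^\top$ for some multipliers $\mu_{c'}\ge0$. For $\Lambda_c\ne0$ and $0<\rho_c<\infty$, the maximizer is the reverse water-filling $(I-\nu_c\Lambda_c^{-1})_+$, with $\nu_c$ chosen to exhaust the budget.

**Remark.** Some limit on the broadcast is necessary in Theorem 1(i). With $O(d^2\log d)$ bits, the server can publish the target's design, and users can avoid the directions that it already covers. Appendix B.4 gives an example in which this beats $\mathcal R^{\rm fb}$.

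### 4.2 One-shot releases

Without feedback, the unrevealed part of the features acts as extra label noise. A user may also choose what to reveal according to its label.

Fix an integer $J$. For each client, choose a random *type* $j\in\{1,\dots,J\}$, jointly distributed with $y\sim\mathcal N(0,s_c)$. Put $\lambda_{cj}=\mathbb P(j)$, $m_{cj}=\mathbb E[y^2\mid j]$ and
$$\psi_c(x)=\frac1{s_c-x}-\frac1{s_c},\qquad 0\le x\le\tau(S_c).$$
Let $\mathcal R^{\rm one}_J$ be the infimum of $\tau(S_0Q)$ over the types, $G_{cj}\in\mathcal G(\rho_c)$ and $t_{cj}\ge0$, subject to
$$Q=\Big(I+\sum_{c,j}\alpha_c\lambda_{cj}t_{cj}W_c^\top G_{cj}W_c\Big)^{-1},\qquad t_{cj}\le\frac{m_{cj}}{s_c^2}+\psi_c\Big(\tau\big(W_c^\top G_{cj}W_c(I-Q)\big)\Big).\tag{2}$$

**Theorem 3 (Optimal one-shot risk).** *There is a constant $L'$, depending only on $C$ and $L$, such that the following holds for every fixed $J$.*

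*(i) Every sequence of private one-shot protocols and estimators has $\operatorname{Risk}(\hat\theta)\ge\mathcal R_J^{\rm one}-L'/J-o(1)$.*

*(ii) For every $\gamma>0$ and all large $d$, some purely $\rho_c$-differentially private one-shot protocol and polynomial-time estimator have $\operatorname{Risk}(\hat\theta)\le\mathcal R_J^{\rm one}+\gamma$.*

**Corollary 4 (Feedback strictly helps).** *Let $C=1$ and $W_0=W_1=I$. Fix $\alpha_1$, $\sigma_1$ and $\rho_1/d\in(0,\infty)$, and put $g=1-e^{-2\rho_1/d}$. Then $\mathcal R^{\rm fb}$ is the positive solution of*
$$\frac1v=1+\frac{\alpha_1g}{\sigma_1^2+v},\tag{3}$$
*and $\inf_{J,d}\,(\mathcal R_J^{\rm one}-\mathcal R^{\rm fb})>0$.*

In this setting, the one-shot choice $G=gI$ gives (3) with denominator $\sigma_1^2+v+(1-g)(1-v)$. The same equation describes tuned ridge regression after the Gaussian mechanism of Kovačević et al. (2026), if the privacy noise on labels is neglected. That mechanism needs noise variance at least $(2-o(1))d/\rho$ to keep clipping inactive, which gives at best $g=\rho/(\rho+2d)$.

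| Method | $g$ | Risk |
|---|---|---|
| Gaussian mechanism and tuned ridge | $1/3$ | 0.403 |
| One-shot release with $G=gI$ | $1-e^{-2}$ | 0.081 |
| Optimum of Theorem 1 | $1-e^{-2}$ | 0.039 |
| No privacy | $1$ | 0.032 |

*Table 1: Solutions of these equations for $\alpha_1=4$, $\sigma_1^2=0.1$ and $\rho_1=d$. The risk without data is 1.*

## 5 Concluding remarks

In the Gaussian transfer model, the value of a locally private dataset can be computed from population quantities without first committing to a mechanism. Three questions remain open. We do not know the optimum when the server may broadcast $d^2$ bits or more. We do not know an efficient way to solve (2), or whether $G=gI$ solves it in the isotropic case. Finally, our lower bound uses Gaussian features, noise and priors, and other feature laws should lead to other sets $\mathcal G(\rho)$.

## References

- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography I. *IEEE Trans. Inf. Theory*, 1993.
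- H. Asi, V. Feldman and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. arXiv:2205.02466, 2022.
- A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- L. Bacharach, C. Fritsche, U. Orguner and E. Chaumette. A tighter Bayesian Cramér–Rao bound. *ICASSP*, 2019.
- Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
- L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
- R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.
- A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor and R. Rogers. Protection against reconstruction and its applications in private federated learning. Preprint, 2018.
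- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Cairney-Leeming, S. Bombari and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. Preprint, 2024.
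- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- C. Gerbelot and R. Berthier. Graph-based approximate message passing iterations. *Information and Inference*, 2023. arXiv:2109.11905.
- F. Kovačević, E. Cyffers, S. Sarao Mannelli and M. Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
- Y. Song, S. Bhattacharya and P. Sur. Generalization error of min-norm interpolators in transfer learning. Preprint, 2024.
- L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.*, 2024.
- F. Yang, H. R. Zhang, S. Wu, C. Ré and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 2025.

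## Appendix A Technical preliminaries

### A.1 Properties of the two programs

From now on, $j$ denotes a pair (client, type), and $c$ denotes its client. Put $N_j=W_c^\top G_jW_c$ and $K=\sum_j\alpha_c\lambda_jt_jN_j$. Both programs minimize $\tau(S_0(I+K)^{-1})$ under the constraints
$$t_j\le m_j/s_c^2+\psi_c(\pi_j(K)),\qquad\pi_j(K)=\tau\big(P_j(I-(I+K)^{-1})\big).\tag{4}$$
In (2), $P_j=N_j$. In (1), each client has a single type, $m_j=s_c$ and $P_j=S_c$.

**Lemma 5.**

*(a) The map $K\mapsto\psi_c(\pi_j(K))$ is nondecreasing and concave on $K\succeq0$, and it vanishes at $0$.*

*(b) Suppose that a point satisfies (4) up to an additive error $\epsilon$, and let $\epsilon\max_cs_c\le\gamma<1$. Then there is a feasible point with all $m_j\ge\gamma s_c$, whose objective is larger by a factor at most $1/(1-\gamma)$.*

*(c) For a feasible point with all $m_j\ge\gamma s_c$, define $K_0=0$ and*
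$$K_{l+1}=\sum_j\alpha_c\lambda_j\big(m_j/s_c^2+\psi_c(\pi_j(K_l))\big)N_j.\tag{5}$$
*Then $K_l\succeq(1-(1-\gamma')^l)K$, where $\gamma'>0$ depends only on $\gamma>0$ and $L$.*

*Proof.* (a) Write $P_j=d\,BB^\top$ and $s'=s_c-\tau(P_j)>0$. Then
$$\frac1{s_c-\pi_j(K)}=\min\Big\{\frac{u^2}{s'}+\operatorname{Tr}\big(Y^\top(I+K)Y\big):\ u+\operatorname{Tr}(B^\top Y)=1\Big\}.$$
This is a minimum of nondecreasing affine functions of $K$. In particular, $\psi_c(\pi_j(xK))\ge x\,\psi_c(\pi_j(K))$ for $x\in[0,1]$.

(b) Multiply every $t_j$ by $1-\gamma$. With probability $\gamma$, redraw the type independently of $y$, so that $m_j$ becomes $(1-\gamma)m_j+\gamma s_c$. By (a), the new right side of (4) is at least $(1-\gamma)(t_j-\epsilon)+\gamma/s_c\ge(1-\gamma)t_j$. Also, $(I+(1-\gamma)K)^{-1}\preceq(I+K)^{-1}/(1-\gamma)$.

(c) Let $u_j\geq t_j$ be the right side of (4). Since $\psi_c\le\sigma_c^{-2}$, we have $m_j/s_c^2\ge\gamma'u_j$ for a suitable $\gamma'$. If $K_l\succeq xK$ with $x\in[0,1]$, then by (a) the bracket in (5) is at least $(x+(1-x)\gamma')u_j$. The claim follows by induction. ∎

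### A.2 Standard facts

**(F1)** If $\mathrm{KL}(P\|P')\le M$, then $P(E)\le(M+\log2)/\log(1/P'(E))$ for every event $E$.

**(F2)** Suppose that two parties holding $X$ and $Y$ exchange finitely many messages, each a function of the sender's input and the earlier messages. Then $I(X;Y\mid\text{messages})\le I(X;Y)$ (Ahlswede and Csiszár, 1993).

**(F3)** Let $\mathcal F_\nu$ be generated by some initial information and the path $(uZ+\omega(u))_{u\le\nu}$, where $\omega$ is an independent Brownian motion. Then $\frac{d}{d\nu}\mathbb E\operatorname{Tr}\operatorname{Cov}(Z\mid\mathcal F_\nu)=-\mathbb E\|\operatorname{Cov}(Z\mid\mathcal F_\nu)\|_F^2$ (see Eldan, 2020).

**(F4)** For positive semidefinite matrices of trace one, $\|\varrho'-\varrho\|_*^2\le2\operatorname{Tr}\varrho'(\log\varrho'-\log\varrho)$. This is the quantum Pinsker inequality.

**(F5)** A Lipschitz function $f:\mathbb R\to\mathbb R$ acts on symmetric matrices as a Lipschitz map for $\|\cdot\|_F$, with the same constant. For $\Gamma_i\succeq0$ and any $X$, we have $\sum_i|\operatorname{Tr}(X\Gamma_i)|\le\|X\|_*\|\sum_i\Gamma_i\|$.

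**(F6) State evolution** (Berthier et al., 2020; Gerbelot and Berthier, 2023, Theorem 1 in its matrix-valued form). Let $X\in\mathbb R^{n\times2d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, with $n/d$ converging to a positive limit. Let $\mathsf e_l,\mathsf f_l$ be deterministic maps on matrices with a fixed number of columns, Lipschitz uniformly in $d$. Assume that $d^{-1}\mathbb E\,\mathsf e_l^\top\mathsf e_{l'}$ and $d^{-1}\mathbb E\,\mathsf f_l^\top\mathsf f_{l'}$ converge for all jointly Gaussian arguments with i.i.d. rows. Starting from $\mathsf Y^0=0$ and $\mathsf f_{-1}=0$, set
$$\mathsf U^l=X\mathsf e_l(\mathsf Y^l)-\mathsf f_{l-1}(\mathsf U^{l-1})\mathsf b_l^\top,\qquad\mathsf Y^{l+1}=X^\top\mathsf f_l(\mathsf U^l)-\mathsf e_l(\mathsf Y^l)\mathsf c_l^\top .$$
Here $d\,\mathsf b_l$ and $d\,\mathsf c_l$ are the sums of the row-wise Jacobians of $\mathsf e_l$ and $\mathsf f_l$. Define recursively $\bar{\mathsf U}^l$ and $\bar{\mathsf Y}^{l+1}$ with i.i.d. centered Gaussian rows, of covariances $\lim d^{-1}\mathbb E\,\mathsf e_l(\bar{\mathsf Y}^l)^\top\mathsf e_l(\bar{\mathsf Y}^l)$ and $\lim d^{-1}\mathbb E\,\mathsf f_l(\bar{\mathsf U}^l)^\top\mathsf f_l(\bar{\mathsf U}^l)$. Then a uniformly pseudo-Lipschitz function of $\mathsf U^l$ or $\mathsf Y^l$ differs by $o_P(1)$ from its expectation at $\bar{\mathsf U}^l$ or $\bar{\mathsf Y}^l$.

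If $\mathsf b_l$ and $\mathsf c_l$ converge in probability, they may be replaced by their limits. By the Lipschitz property, this moves each iterate by $o_P(\sqrt d)$.

## Appendix B Main theoretical results

### B.1 Proof of Theorem 1(i)

The proof has seven steps. Step 1 adds side information under which the features concentrate. Step 2 bounds the risk by a resolvent $R$ of the posterior Fisher matrix. Steps 3–5 find an equivalent of $R$ and bound its coefficients. Step 6 uses privacy, and Step 7 builds a nearly feasible point of (1).

We drop the client index when it is clear. A family of random scalars, vectors or matrices is *tame* if every moment of their norms is bounded uniformly in $d$ and $i$. Let $r_i=\varepsilon_i/\sigma$, and let $A$ have rows $a_i^\top$. Then $r_i$, $a_i$ and $A$ are tame, and so are conditional expectations of their products.

We write $X_i\approx Y_i$ if $n^{-1}\sum_i\mathbb E\min(1,\|X_i-Y_i\|)\to0$, and $X_i\lessapprox Y_i$ if $(X_i-Y_i)_+\approx0$. For tame quantities, this implies convergence of all moments on average over $i$, so it is preserved by conditional expectations.

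**Step 1: Side information.** Choose $\delta=\delta_d\to0$ such that $\delta\ge1/\log d$ and the protocol broadcasts $o(\delta^2d^2)$ bits. Let $\omega_i$ be independent Brownian motions in $\mathbb R^d$. For a time $\nu$ to be chosen, let $T_i$ consist of the seed, $F$, the messages of user $i$, the label $y_i$ and the path $(uz_i+\omega_i(u))_{u\le\nu}$. We give the estimator $T=(T_i)_{i\le n}$, which can only lower the optimal risk.

If the broadcasts are frozen at a value $f$, each user's messages become the output of a channel applied to its own record. The event $\{F=f\}$ is determined by these outputs and the seed, and on this event they equal the real messages. By Bayes' rule, the law of $(\theta,z_1,\dots,z_n)$ given $T$ is therefore proportional to
$$e^{-\|\theta\|^2/2}d\theta\ \prod_i\varphi_\sigma(y_i-a_i^\top\theta)\,\mu_i(dz_i).\tag{6}$$
Here $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, and $\mu_i$ is a probability measure determined by $T_i$. In particular, the $z_i$ are independent given $(T,\theta)$, and the law of $z_i$ depends only on $(T_i,\theta)$.

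Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid T,\theta]$, and define
$$\hat a_i=\mathbb E[a_i\mid T],\qquad\tilde a_i=a_i-\hat a_i,\qquad\Gamma_i=\operatorname{Cov}(a_i\mid T),$$
$$\bar a_i=\langle a_i\rangle,\qquad D_i=\operatorname{Cov}(z_i\mid T,\theta),\qquad\bar\Gamma_i=W^\top D_iW/d,\qquad E_i=S/d-\bar\Gamma_i .$$
The sums over $i$ of $\bar a_i\bar a_i^\top$, $\Gamma_i$, $\bar\Gamma_i$ and $\langle\tilde a_i\tilde a_i^\top\rangle$ are tame, since $A$ is.

**Lemma 6.** *There is a deterministic $\nu\in[0,\delta]$ such that*
$$\sum_i\mathbb E\|\Gamma_i\|_F^2+d^{-2}\sum_i\mathbb E\|D_i\|_F^2=O(1/\delta),\tag{7}$$
*and such that, for all tame $(T,\theta)$-measurable vectors $x_i$ and matrices $X_i$,*
$$x_i^\top\tilde a_i\approx0,\qquad\tilde a_i^\top X_i\tilde a_i\approx\operatorname{Tr}(X_i\Gamma_i).\tag{8}$$
*For a one-shot protocol, the same $\nu$ also works with $T_i$ in place of $T$.*

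*Proof.* Apply (F3) to $(z_1,\dots,z_n)$, with and without $\theta$ in the initial information. The total variance decreases by at most $nd$, so (7) holds on average over $\nu\in[0,\delta]$.

Let $\varrho_i(\nu)=\mathbb E[z_iz_i^\top/\|z_i\|^2\mid T]$, which is a martingale in $\nu$. Let $\Delta=d^{-1/4}$. The expected entropy $-\mathbb E\operatorname{Tr}\varrho_i\log\varrho_i$ is nonincreasing and lies in $[0,\log d]$. By (F4), $\mathbb E\|\varrho_i(\nu+\Delta)-\varrho_i(\nu)\|_*^2$ is at most twice its decrease on $[\nu,\nu+\Delta]$. The average of this bound over $\nu\in[0,\delta]$ is at most $2\Delta\log d/\delta=o(1)$. By Markov's inequality, some $\nu$ satisfies both (7) and $\|\varrho_i(\nu+\Delta)-\varrho_i(\nu)\|_*\approx0$.

Suppose first that $\|X\|\le1$ and that $X$ depends only on $T$ and on independent randomness. The path between $\nu$ and $\nu+\Delta$ reveals $Y=z_i+\Delta^{-1/2}\xi$, with $\xi$ a fresh standard Gaussian vector. The statistic $(Y^\top XY-\operatorname{Tr}X/\Delta)/d$ estimates $z_i^\top Xz_i/\|z_i\|^2$ with $L^2$ error $O(d^{-1/4})$. The conditional mean $\operatorname{Tr}(X\varrho_i(\nu+\Delta))$ does at least as well, and it is $\approx\operatorname{Tr}(X\varrho_i(\nu))$. Hence $z_i^\top Xz_i/d\approx\tau(X\,\mathbb E[z_iz_i^\top\mid T])$.

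For a unit vector $x$ of the same kind, $x^\top\tilde a_i$ has conditional variance at most $\|\Gamma_i\|_F\approx0$. Expanding $a_i=\hat a_i+\tilde a_i$ now gives (8) when $\theta$ is replaced by a posterior sample that is independent of $z_i$ given $T$.

Finally, apply (F2) to user $i$ and to a party holding $\theta$ and everything else. This gives
$$I(z_i;\theta\mid T)\le I(z_i,y_i;\theta)=\tfrac12\mathbb E\log(1+\|a_i\|^2/\sigma^2)=O(1).$$
By (F1), (8) also holds for the true $\theta$. For a one-shot protocol, the same argument applies to $T_i$, and Markov's inequality gives a common $\nu$. ∎

Let $f$ be a polynomial. Choosing $x_i$ and $X_i$ in (8) to attain the dual norms, we obtain
$$\langle f(r_i)\tilde a_i\rangle\approx0,\qquad\big\|\langle f(r_i)\tilde a_i\tilde a_i^\top\rangle-\langle f(r_i)\rangle\Gamma_i\big\|_*\approx0.\tag{9}$$
In particular, $\bar a_i\approx\hat a_i$, $\|\bar\Gamma_i-\Gamma_i\|_*\approx0$ and $\|\langle\tilde a_i\tilde a_i^\top\rangle\|\approx0$.

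**Step 2: The posterior Fisher matrix.** Gradients are taken in $\theta$, with $r_i=(y_i-a_i^\top\theta)/\sigma^2$. By (6), the negative gradient of the log posterior density is $V=\theta-\sum_i\langle r_ia_i\rangle$, and
$$\nabla V=I+\sum_iH_i,\qquad H_i=\langle r_ia_i\rangle\langle r_ia_i\rangle^\top-\langle(r_i^2-\sigma^{-2})a_ia_i^\top\rangle .$$
The first terms sum to a matrix between $0$ and $\langle A^\top\operatorname{diag}(r_i^2)A\rangle$. It follows that $\|\nabla V\|_F/\sqrt d$ is tame.

Integration by parts gives $\mathbb E[fV\mid T]=\mathbb E[\nabla f\mid T]$ for smooth $f$ such that $f$ and $\nabla f$ have finite moments. Thus $H:=\mathbb E[\nabla V\mid T]=\mathbb E[VV^\top\mid T]\succeq0$. Fix $\eta>0$ and put $R=(H+\eta I)^{-1}$. Expanding $\operatorname{Var}(f-x^\top V\mid T)\ge0$ at $x=R\,\mathbb E[\nabla f\mid T]$ gives
$$\operatorname{Var}(f\mid T)\ge\mathbb E[\nabla f\mid T]^\top R\,\mathbb E[\nabla f\mid T].\tag{10}$$
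For linear $f$, this says that $\operatorname{Cov}(\theta\mid T)\succeq R$. Hence
$$\operatorname{Risk}(\hat\theta)\ge\mathbb E\,\tau(S_0R).\tag{11}$$

Define the tame scalars
$$\kappa_i=\mathbb E[r_i^2-\sigma^{-2}\mid T],\qquad h_i=\mathbb E[\langle r_i\rangle^2\mid T]-\kappa_i=\sigma^{-2}-\mathbb E[(r_i-\langle r_i\rangle)^2\mid T].$$
By (9),
$$\Big\|H-I-\sum_i\big(h_i\bar a_i\bar a_i^\top-\kappa_i\bar\Gamma_i\big)\Big\|_*=o_P(d).\tag{12}$$
Since the $\varepsilon_i$ are i.i.d., the sum of the $\kappa_i$ over any one client is $O_P(\sqrt d)$.

**Step 3: A resolvent identity.** Let $k=\lceil\delta^2d\rceil$. Split the records into $O(d/k)$ blocks $b$ of size at most $k$, each within one client. For matrices indexed by blocks, write $X_b\simeq Y_b$ if $\sum_b\|X_b-Y_b\|_F^2=o_P(d)$.

Let $O_b$ consist of $\theta$, the seed, and the records, coins and Brownian motions of the users outside $b$. It is independent of the matrix $Z_b$ with rows $z_i^\top$, $i\in b$. A *code* is a $(T,\theta)$-measurable variable $U$ consisting of $F$ and $O(n)$ numbers in $[-d,d]\cap d^{-1}\mathbb Z$. A code takes $e^{o(kd)}$ values.

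We call a $(T,\theta)$-measurable family $(X_b)$ *external* if $\max_b\|X_b\|=O_P(1)$ and each $X_b$ is a function of $O_b$ and a code. We call a $(T,\theta)$-measurable matrix $B$ *stable* if $\|B\|=O_P(1)$ and $B\simeq B_b$ for an external family. Bounded deterministic matrices are stable, and so are sums and products of stable matrices.

**Lemma 7.** *For every external family of complex $d\times d$ matrices,*
$$\langle Z_b\rangle X_b\langle Z_b\rangle^\top/d\ \simeq\ \operatorname{diag}\big(\tau(X_b(I-D_i))\big)_{i\in b}.$$

*Proof.* By rescaling, assume $\|X_b\|\le1$. Fix $O_b$ and a value of the code, so that $X_b$ is deterministic. The function $Z_b\mapsto\|Z_bX_bZ_b^\top/d-\tau(X_b)I\|_F$ has second moment $O(k^2/d)=o(k)$. It is $O(d^{-1/2})$-Lipschitz on the convex set $\{\|Z_b\|\le3\sqrt d\}$.

Compose it with the projection onto this set and apply Gaussian concentration. The probability that $Z_b$ lies in the set and the function exceeds $\epsilon\sqrt k$ is then $e^{-\Omega(\epsilon^2kd)}$. This allows a union bound over all blocks and all values of the code. All $Z_b$ lie in the set except with probability $e^{-\Omega(d)}$. Therefore
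$$\mathbb E\sum_b\|Z_bX_bZ_b^\top/d-\tau(X_b)I\|_F^2=o(d).$$
By Jensen's inequality, we may apply $\langle\cdot\rangle$ inside the norm. By conditional independence, $\langle Z_bX_bZ_b^\top\rangle=\langle Z_b\rangle X_b\langle Z_b\rangle^\top+\operatorname{diag}(\operatorname{Tr}(X_bD_i))$. ∎

We also record a consequence of (7) and Cauchy–Schwarz. If $\sum_b\|Y_b\|_F^2=O_P(d)$, then
$$\sum_b\sum_{i\in b}|\tau(Y_b(I-D_i))|=O_P\big(\sqrt{kd/\delta}\big)=o_P(d).\tag{13}$$

Put $q_i=\bar a_i^\top R\bar a_i\geq0$ and $\chi_i=1-h_iq_i$.

**Lemma 8.** *For every stable $B$, we have $\bar a_i^\top BR\,\bar a_i\approx\chi_i\operatorname{Tr}(BRE_i)$.*

*Proof.* Fix an integer $M\ge1$, and let $\zeta=\eta+\mathrm iM^{-1/4}$. Let $h_i',\kappa_i'$ be $h_i,\kappa_i$ clipped to $[-M,M]$ and rounded to $d^{-1}\mathbb Z$. Put
$$H'=I+\sum_i(h_i'\bar a_i\bar a_i^\top-\kappa_i'\bar\Gamma_i),\qquad R'=(H'+\zeta I)^{-1}.$$
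Define $H_b'$ and $R_b'$ by omitting the terms $i\in b$. The family $(R_b')$ is external, because $\bar a_i$ and $\bar\Gamma_i$ are functions of $(T_i,\theta)$.

Let $\bar A_b$ have rows $\bar a_i^\top$, $i\in b$, and let $\mathbf h_b=\operatorname{diag}(h_i')_{i\in b}$. By (7), $\sum_b\|\sum_{i\in b}\kappa_i'\bar\Gamma_i\|_F^2=O_P(k/\delta)=o_P(d)$. Hence $H'-H_b'\simeq\bar A_b^\top\mathbf h_b\bar A_b$. The identity $R'=R_b'-R_b'(H'-H_b')R'$ now gives $\sum_b\|R'-R_b'\|_F^2=O_P(d)$ and
$$\bar A_bBR'\bar A_b^\top\simeq\big(\bar A_bB_bR_b'\bar A_b^\top\big)\big(I-\mathbf h_b\bar A_bR'\bar A_b^\top\big).$$
By Lemma 7, the first factor on the right is $\simeq\operatorname{diag}(\operatorname{Tr}(B_bR_b'E_i))$. Taking diagonal entries and using (13), we get
$$\bar a_i^\top BR'\bar a_i\approx(1-h_i'\bar a_i^\top R'\bar a_i)\operatorname{Tr}(BR'E_i).$$

This holds for each fixed $M$, and therefore also when $M\to\infty$ slowly enough. By (12), $\|H-H'\|_*=o_P(d)+O_P(d/M)$. For slowly growing $M$, it follows that
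$$\|R'-R\|_*\le M^{1/2}\|H-H'\|_*+pM^{-1/4}\eta^{-2}=o_P(d).$$
By (F5), we may replace $R'$ by $R$. Since $h_i'\approx h_i$, the lemma follows. ∎

Insert (12) into $\tau(B)=\tau(BR(H+\eta I))$. Use Lemma 8, the identity $-\bar\Gamma_i=E_i-S/d$, and the bound on the sums of the $\kappa_i$. For every stable $B$, this yields
$$\tau(B)=\tau\big(BR((1+\eta)I+\hat K)\big)+o_P(1),\qquad\hat K=\sum_iw_iE_i,\quad w_i=\kappa_i+h_i\chi_i.\tag{14}$$
Lemma 8 with $B=I$ also gives
$$h_i\chi_i\operatorname{Tr}(RE_i)\approx1-\chi_i.\tag{15}$$

**Step 4: Bounds on the weights.** We claim that
$$0\lessapprox w_i,\qquad h_i\chi_i\lessapprox\frac1{\sigma^2+\tau(SR)}.\tag{16}$$

By (6) and (9),
$$\nabla\langle r_i\rangle=-\bar a_i/\sigma^2+\big\langle(r_i-\langle r_i\rangle)r_ia_i\big\rangle,\qquad\mathbb E[\nabla\langle r_i\rangle\mid T]\approx-h_i\hat a_i .$$
So (10) gives $h_i^2q_i\lessapprox\mathbb E[\langle r_i\rangle^2\mid T]=\kappa_i+h_i$. This is the first claim.

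For the second claim, put $v_i=\operatorname{Tr}(R\Gamma_i)\ge0$. Let $V^+$ be the analogue of $V$ for the law of $\theta$ given $(T,z_i)$. By (6), $\nabla V^+=\nabla V-H_i+a_ia_i^\top/\sigma^2$. Let $f=r_i-\langle r_i\rangle$ and $x=R\tilde a_i/(\sigma^2+v_i)$. The vector $x$ is a function of $(T,z_i)$, so integration by parts in $\theta$ gives
$$0\le\mathbb E[(f+x^\top V^+)^2\mid T]=\sigma^{-2}-h_i+2\,\mathbb E[x^\top\nabla f\mid T]+\mathbb E[x^\top\nabla V^+x\mid T].\tag{17}$$
We have $\nabla f=-a_i/\sigma^2-\nabla\langle r_i\rangle$. By (8), $\tilde a_i^\top Ra_i\approx v_i$ and $\tilde a_i^\top R\nabla f\approx-v_i/\sigma^2$. Moreover, $\langle\tilde a_i^\top RH_iR\tilde a_i\rangle\approx0$, since $\|H_i\|_*$ is tame and $\|\langle\tilde a_i\tilde a_i^\top\rangle\|\approx0$. The remaining term satisfies
$$\mathbb E[\tilde a_i^\top R\nabla VR\tilde a_i\mid T]-\operatorname{Tr}(RHR\Gamma_i)=\mathbb E\big[\operatorname{Tr}\big(R\nabla VR(\langle\tilde a_i\tilde a_i^\top\rangle-\Gamma_i)\big)\mid T\big]\approx0 .$$
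To justify the last step, split $\nabla V$ spectrally at absolute value $M$. The bounded part is handled by (9). The other part has nuclear norm at most $\|\nabla V\|_F^2/M$. By (F5), its contribution is $O(1/M)$ in mean, averaged over $i$, and $M$ is arbitrary.

Since $RHR\preceq R$, inequality (17) becomes
$$h_i\lessapprox\frac1{\sigma^2}-\frac{2v_i}{\sigma^2(\sigma^2+v_i)}+\frac{v_i+v_i^2/\sigma^2}{(\sigma^2+v_i)^2}=\frac1{\sigma^2+v_i}.$$
If $\chi_i<0$, then $h_i>0$, and the second claim is trivial. On the records with $\chi_i\ge0$, we use $\tau(SR)\approx v_i+\operatorname{Tr}(RE_i)$ and (15) to get
$$h_i\chi_i(\sigma^2+\tau(SR))\approx\chi_ih_i(\sigma^2+v_i)+1-\chi_i\lessapprox1 .$$
This proves (16).

**Step 5: An equivalent of $R$.** The matrices $I-D_i$ need not be positive semidefinite. We show that their averages nearly are.

**Lemma 9.** *Let $u_i\ge0$ be tame and $(T,\theta)$-measurable, and let $X=d^{-1}\sum_iu_i(I-D_i)$. Then $X$ is within $o_P(d)$, in nuclear norm, of a stable matrix $X^\circ\succeq0$ whose external approximants are positive semidefinite. In particular, $\operatorname{Tr}X_-=o_P(d)$.*

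*Proof.* Clip the $u_i$ at $\delta^{-1/4}$ and round them down to $d^{-1}\mathbb Z$. This gives a matrix $X'$ with $\|X-X'\|_*=o_P(d)$. Let $X_b'$ omit block $b$. By (7), $\sum_b\|X'-X_b'\|_F^2=O_P(k\delta^{-3/2})=o_P(d)$.

Fix $\epsilon>0$, and let $f(x)=\min(1,x_-/\epsilon)$. By (F5), (13) and Lemma 7, with $b$ the block of $i$,
$$\tau(f(X')(I-D_i))\approx\langle z_i\rangle^\top f(X_b')\langle z_i\rangle/d\ge0 .$$
Summing gives $\tau(f(X')X')\ge-o_P(1)$, and so $\tau(X_-')\le\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, we can take $X^\circ=X_+'$. It is stable by (F5), because $X'$ and all $X_b'$ are bounded above by $d^{-1}\sum_iu_i\,I$. ∎

Apply Lemma 9 to each client, with $u_i=(w_i)_+$. By (16), $\hat K$ is within $o_P(d)$ in nuclear norm of a stable $K^\circ\succeq0$, and $Q^\circ=((1+\eta)I+K^\circ)^{-1}$ is stable. Taking $B=Q^\circ Y$ in (14) gives
$$\tau(YR)=\tau(YQ^\circ)+o_P(1)\qquad\text{for every stable }Y.\tag{18}$$

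**Step 6: The privacy constraint.** Let record $i$ have a finite budget $\rho$. We show that, for every $\epsilon>0$ and uniformly in $i$,
$$\mathbb P(-\log\det D_i>2\rho+3\epsilon d)\to0.\tag{19}$$

Let $P$ be the joint law of $\theta$, the records and $T$. Define a second law $P'$ as follows. The protocol is run with record $i$ replaced by a fixed record. The variables $z_i$ and $y_i$ are standard Gaussian, the path of user $i$ is a Brownian motion, and these three are independent of each other and of everything else.

Then $\log(dP/dP')$ is a sum of three terms. The label contributes $O_P(1)$, and the path contributes $\nu\|z_i\|^2/2+O_P(\sqrt d)=o_P(d)$. The third term is the privacy loss of the transcript. It is at most $\rho+O_P(\sqrt d)$, by Markov's inequality and the Rényi bound of order $1+d^{-1/2}$.

For $\gamma>0$, let $\Lambda$ be the log density ratio of $\mathcal N(\langle z_i\rangle,D_i+\gamma I)$ to $\mathcal N(0,I)$, evaluated at $z_i$. Under $P'$, the vector $z_i$ is independent of $(T,\theta)$, so $\mathbb E_{P'}e^\Lambda=1$. Under $P$, Markov's inequality therefore gives $\Lambda\le\log(dP/dP')+O_P(1)\le\rho+o_P(d)$, uniformly in $\gamma$. Explicitly,
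$$2\Lambda=-\log\det(D_i+\gamma I)+\|z_i\|^2-(z_i-\langle z_i\rangle)^\top(D_i+\gamma I)^{-1}(z_i-\langle z_i\rangle).$$
Given $(T,\theta)$, the last quadratic form has mean at most $d$. So it is at most $(1+\epsilon)d$ with conditional probability at least $\epsilon/(1+\epsilon)$. Hence
$$\frac\epsilon{1+\epsilon}\,\mathbb P\big(-\log\det(D_i+\gamma I)>2\rho+3\epsilon d\big)\le\mathbb P(2\Lambda>2\rho+\epsilon d)+\mathbb P(\|z_i\|^2<(1-\epsilon)d).$$
The right side tends to zero uniformly in $\gamma$. Letting $\gamma\downarrow0$ proves (19).

**Step 7: A nearly feasible point.** We state the construction in a form that also serves Theorem 3. Suppose that $u_i\ge0$ are tame and $\|\hat K-\sum_iu_iE_i\|_*=o_P(d)$. Suppose also that each client is split into $J$ groups, where the weights and groups are $(T,\theta)$-measurable.

By (19), all but $o_P(d)$ records satisfy $-\log\det D_i\le2\rho_c+o(d)$. We reset $u_i=0$ for the others. For group $j$, let $\lambda_j$ be its fraction of the client's records, $t_j$ its mean weight, and $\bar D_j$ the $u$-weighted mean of its $D_i$. Then
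$$\sum_iu_iE_i=\sum_j\alpha_c\lambda_jt_j\,W_c^\top(I-\bar D_j)W_c .$$

Discard every group with $\alpha_c\lambda_jt_j\le\eta/J$, by setting $t_j=0$ and $G_j=0$. By Lemma 9, this changes the sum by $O(\eta d)+o_P(d)$ in nuclear norm. Here and below, the constants in $O(\cdot)$ depend only on $C$ and $L$.

For a retained group, Lemma 9 shows that $G_j'=(I-\bar D_j)_+$ is within $o_P(d)$ of $I-\bar D_j$. By concavity of $\log\det$,
$$\ell_j:=-\log\det(I-G_j')\le-\log\det\bar D_j+\operatorname{Tr}(\bar D_j-I)_+\le2\rho_c+o_P(d).$$
Put $G_j=G_j'$ if $\ell_j\le2\rho_c$, and $G_j=(2\rho_c/\ell_j)G_j'$ otherwise. Concavity gives $G_j\in\mathcal G(\rho_c)$. Since $\operatorname{Tr}G_j'\le\ell_j$, we also have $\|G_j-G_j'\|_*=o_P(d)$. Thus $Q=(I+\sum_j\alpha_c\lambda_jt_jN_j)^{-1}$ satisfies
$$\|Q-Q^\circ\|_*\le O(\eta d)+o_P(d).\tag{20}$$

Now take $J=1$ and $u_i=(w_i)_+$. By (16), the bound on the sums of the $\kappa_i$, (18) and (20),
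$$t_c\le\frac1{\sigma_c^2+\tau(S_cR)}+o_P(1)\le\frac1{\sigma_c^2+\tau(S_cQ)}+O(\eta)+o_P(1).$$
Lemma 5(b), followed by (18) and (20), gives $\mathcal R^{\rm fb}\le\tau(S_0R)+O(\eta)+o_P(1)$. The left side is deterministic and bounded, and $\tau(S_0R)\geq0$. So (11) yields $\operatorname{Risk}(\hat\theta)\ge\mathcal R^{\rm fb}-O(\eta)-o(1)$. Since $\eta$ is arbitrary, the proof is complete. ∎

### B.2 Proof of Theorem 3(i)

All of Appendix B.1 applies, and we now identify the weights more precisely. Let $a_i^\circ$ and $\Gamma_i^\circ$ be the mean and covariance of $a_i$ given $T_i$, and put $v_i^\circ=\operatorname{Tr}\Gamma_i^\circ$. By Lemma 6, $\|\Gamma_i^\circ-\bar\Gamma_i\|_*\approx0$.

**Step 1: The value of $h_i$.** Let $x,x'$ be independent copies of $a_i-a_i^\circ$ given $T_i$. By Lemma 6, $\|x\|^2\approx v_i^\circ$ and $x^\top x'\approx0$. We follow the argument of Diaconis and Freedman (1984). For an independent standard Gaussian $\theta'$ and a fixed $u\in\mathbb R$,
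$$\mathbb E_{\theta'}\big|\mathbb E_xe^{\mathrm iux^\top\theta'}-e^{-u^2v_i^\circ/2}\big|^2=\mathbb E_{x,x'}\big[e^{-u^2\|x-x'\|^2/2}-2e^{-u^2(\|x\|^2+v_i^\circ)/2}+e^{-u^2v_i^\circ}\big]\approx0 .$$
So the law of $x^\top\theta'$, for fixed $(T_i,\theta')$, is at bounded-Lipschitz distance $\approx0$ from $\mathcal N(0,v_i^\circ)$. Also, $y_i-a_i^{\circ\top}\theta'$ is tight. Since $I(\theta;T_i)=O(1)$, (F1) gives both statements with $\theta$ in place of $\theta'$.

The law of $z_i$ given $(T_i,\theta)$ is its law given $T_i$, reweighted by
$$\varphi_\sigma(y_i-a_i^\top\theta)\big/\varphi_{\sqrt{\sigma^2+\|a_i\|^2}}(y_i).$$
The denominator is asymptotically constant in $z_i$. Indeed, $\sigma^2+\|a_i\|^2\approx s$, and its reciprocal is $O(1+\|a_i\|)e^{y_i^2/2\sigma^2}$. The functions $u^m\varphi_\sigma(u)$, $m=0,1,2$, are bounded and Lipschitz. By tightness, the normalizing constant is bounded away from zero in probability. The conditional variance of $a_i^\top\theta$ is therefore $\approx\sigma^2v_i^\circ/(\sigma^2+v_i^\circ)$, as for a Gaussian prior. This gives $h_i\approx1/(\sigma^2+v_i^\circ)$.

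Put $\hat\pi_i=\operatorname{Tr}((I-R)E_i)$, so that $s-\hat\pi_i=\sigma^2+\operatorname{Tr}\bar\Gamma_i+\operatorname{Tr}(RE_i)$. By (15), $h_i\chi_i(s-\hat\pi_i)\approx1$.

Apply Lemma 9 to the indicator of a $(T,\theta)$-measurable set $\mathcal I$ of records of one client. By (18),
$$d^{-1}\sum_{i\in\mathcal I}\hat\pi_i=\tau\big(W^\top X^\circ W(I-Q^\circ)\big)+o_P(1).$$
The trace on the right lies in $[0,\tau(S)|\mathcal I|/d]$. Take $\mathcal I=\{\hat\pi_i<-\epsilon\}$ and $\mathcal I=\{\hat\pi_i>\tau(S)+\epsilon\}$. This shows that $\hat\pi_i\approx\pi_i^\flat$, where $\pi_i^\flat$ is $\hat\pi_i$ clipped to $[0,\tau(S)]$. Hence
$$h_i\chi_i\approx1/s+\psi(\pi_i^\flat).\tag{21}$$

**Step 2: The value of $\kappa_i$.** Put $\xi_i=r_i^2-\sigma^{-2}-(y_i^2-s)/s^2$ and $E_i^\circ=S/d-\Gamma_i^\circ$. For $i\ne i'$, let $M$ be the covariance of $(y_i,y_{i'})$ given $(z_i,z_{i'})$. Given both records, $(r_i,r_{i'})$ is Gaussian, with mean $M^{-1}(y_i,y_{i'})^\top$ and covariance $\operatorname{diag}(\sigma^{-2})-M^{-1}$.

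If $M$ were equal to $\operatorname{diag}(s)$, then $\xi_i$ and $\xi_{i'}$ would be conditionally independent and centered. Since $\sqrt d\,(M-\operatorname{diag}(s))$ is tame, so is $\sqrt d\,\mathbb E[\xi_i\xi_{i'}\mid z_i,y_i,z_{i'},y_{i'}]$.

In a one-shot protocol, $E_i^\circ$ is a function of record $i$ and of randomness independent of the model. By (7) for $T_i$,
$$\mathbb E\Big\|\sum_i\xi_iE_i^\circ\Big\|_F^2\le\sum_i\mathbb E\,\xi_i^2\|E_i^\circ\|_F^2+d^{-1/4}n\sum_i\mathbb E\|E_i^\circ\|_F^2+o(1)=o(d).$$
So the sum has expected nuclear norm $o(d)$. Conditioning on $T$ shows that $\kappa_i$ may be replaced by $(y_i^2-s)/s^2$ in $\hat K$. Together with (21), this gives
$$\Big\|\hat K-\sum_iu_iE_i\Big\|_*=o_P(d),\qquad u_i=y_i^2/s^2+\psi(\pi_i^\flat).$$

**Step 3: A nearly feasible point.** Cut $[0,\tau(S_c)]$ into $J$ equal intervals, and group the records of client $c$ by the interval that contains $\pi_i^\flat$. Apply the construction of Step 7 of Appendix B.1.

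In a retained group, the $u$-weighted mean of $\hat\pi_i$ is $\tau(W_c^\top(I-\bar D_j)W_c(I-R))$. By Lemma 9, (18) and (20), this equals $\tau(N_j(I-Q))+O(\eta)+o_P(1)$. It also lies within $o_P(1)$ of the interval of the group. If $\hat m_j$ is the mean of $y_i^2$ over the group, then
$$t_j\le\hat m_j/s_c^2+\psi_c\big(\tau(N_j(I-Q))\big)+O(\eta+1/J)+o_P(1).$$

The empirical law of the labels of client $c$ is within $o_P(1)$ of $\mathcal N(0,s_c)$ in quadratic Wasserstein distance. Transport the group index along an optimal coupling. This gives a random type with probabilities $\lambda_j$ and with $\lambda_jm_j=\lambda_j\hat m_j+o_P(1)$. For retained groups, $1/\lambda_j=O_P(1)$ by Cauchy–Schwarz, so $m_j=\hat m_j+o_P(1)$.

Thus (2) holds up to $O(\eta+1/J)+o_P(1)$. Lemma 5(b) and (11) finish the proof as before. ∎

### B.3 Proof of Theorems 1(ii) and 3(ii)

**Step 1: Reductions.** By Lemma 5(b) and (c), there are a feasible point and an integer $l_0$, independent of $d$, such that $\tau(S_0Q_{l_0})$ exceeds the optimum by at most $\gamma/4$. Here $Q_l=(I+K_l)^{-1}$, with $K_l$ given by (5).

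If $d^{0.9}\le\rho_c<\infty$, multiply the matrices $G_j$ of client $c$ by $1-d^{-1/6}$. By concavity of $\log\det$, they then satisfy
$$-\tfrac12\log\det(I-G_j)\le\rho_c-d^{0.7}.\tag{22}$$
If $\rho_c<d^{0.9}$, then $\operatorname{Tr}G_j\le2\rho_c=o(d)$. In this case we set $G_j=0$, and the users of client $c$ send nothing. These changes move $\tau(S_0Q_{l_0})$ by $o(1)$.

It suffices to prove the risk bound along a further subsequence of any given subsequence. We may therefore assume that $\alpha_c$, $\sigma_c$, $\lambda_j$, $\lambda_jm_j$ and all normalized traces below converge.

We may also assume that the type is a function of the label, given by a partition of $\mathbb R$ into finite unions of intervals $\mathcal Y_j$. To see this, cut the line into short intervals and two far tails, and divide each piece among the types according to their conditional probabilities. This changes $\lambda_j$ and $\lambda_jm_j$, and hence $K_{l_0}$, by an arbitrarily small amount.

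**Step 2: The algorithm.** A user of type $j$ releases $y_i$ and
$$\tilde z_i=G_j^{1/2}z_i+(I-G_j)^{1/2}\xi_i,\qquad\xi_i\sim\mathcal N(0,I_d).$$
Step 4 makes these releases private. The server forms $a_i'=W_c^\top G_j^{1/2}\tilde z_i/\sqrt d$.

Put $e_i=a_i$ for Theorem 1 and $e_i=a_i'$ for Theorem 3. In the first case, the server obtains $e_i^\top\theta^l$ by broadcasting its iterate $\theta^l$. In the second, it computes this number itself. Let $\pi_j^l=\pi_j(K_l)$, and consider
$$\Phi_j^l(y,u)=\mathbf 1\{y\in\mathcal Y_j\}\,\frac{y-u}{s_c-\pi_j^l}.\tag{23}$$
In the algorithm, we replace the indicator by a smooth cutoff with compact support inside $\mathcal Y_j$, and $y-u$ by a smooth bounded truncation. Starting from $\theta^0=0$ and $f_i^{-1}=0$, iterate
$$u_i^l=e_i^\top\theta^l-\tau(N_jQ_l)f_i^{l-1},\qquad f_i^l=\Phi_j^l(y_i,u_i^l),$$
$$\theta^{l+1}=Q_{l+1}\Big(\sum_if_i^la_i'-\sum_j\alpha_c\,\mathbb E[\partial_u\Phi_j^l]\,N_j\theta^l\Big).$$
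In the first line, $j$ is the type of record $i$. The expectations are taken under the Gaussian laws given by state evolution. The output is the projection of $\theta^{l_0}$ onto the ball of radius $2\sqrt{Ld}$.

**Step 3: State evolution.** Condition on $\theta$ and the $\varepsilon_i$. Let $X$ have rows $(z_i^\top,\xi_i^\top)/\sqrt d$, and put
$$M_c=\begin{bmatrix}W_c\\0\end{bmatrix},\qquad M_j=\begin{bmatrix}G_jW_c\\(G_j-G_j^2)^{1/2}W_c\end{bmatrix}.$$
Then $a_i=M_c^\top X_i$, $a_i'=M_j^\top X_i$ and $e_i=M_j'^\top X_i$, where $M_j'$ is $M_c$ or $M_j$. In both cases,
$$M_j^\top M_j=M_j^\top M_c=M_j^\top M_j'=N_j,\qquad M_j'^\top M_j'=M_c^\top M_j'=P_j .$$

We use (F6) with one column for each client and one for each type. The map $\mathsf e_l$ has columns $M_c\theta$ and $M_j'\theta^l$, where for $l\ge1$ we regard $\theta^l$ as the affine function
$$\theta^l=Q_l\sum_j\big(M_j^\top\mathsf Y_j^l+\alpha_c\,\mathbb E[\partial_y\Phi_j^{l-1}]\,N_j\theta\big).\tag{24}$$
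For a record $i$ of client $c$, the map $\mathsf f_l$ has entries $\Phi_j^l(\mathsf U_{ic}+\sigma_c\varepsilon_i,\mathsf U_{ij})$ in the columns of that client's types. Its other entries are zero.

With these choices, $\mathsf U_{ic}^l=a_i^\top\theta$, and $\mathsf U_{ij}^l=u_i^l$ when $j$ is the type of $i$. Substituting the recursion for $\mathsf Y^l$ into (24) recovers the iteration of Step 2. The limits required in (F6) exist almost surely, by Step 1 and the law of large numbers.

By Gaussian integration by parts, $\mathbb E\,\partial_y\Phi=\mathbb E[\Phi\varepsilon]/\sigma_c$. The state evolution therefore depends on each $\Phi$ only through $\mathbb E\Phi^2$ and $\mathbb E[\Phi\varepsilon]$. Over $l_0$ steps, it converges to the recursion for (23) as the smoothing is removed. We compute the latter.

We claim that, under the Gaussian laws of (F6), the vector (24) is asymptotically
$$\theta^l=Q_l(K_l\theta+K_l^{1/2}\xi),\tag{25}$$
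with $\xi$ standard Gaussian and independent of $\theta$. This is true for $l=0$.

Assume (25) at step $l$. Then $\mathbb E\,\theta^l\theta^{l\top}=\mathbb E\,\theta^l\theta^\top=I-Q_l$. Hence $(y,u)$ is Gaussian, with $\operatorname{Var}y=s_c$ and $\operatorname{Var}u=\operatorname{Cov}(y,u)=\pi_j^l$. It follows that $\mathbb E[\varepsilon/\sigma_c\mid y,u]=(y-u)/(s_c-\pi_j^l)$. Conditioning on $y$ now gives
$$\mathbb E[\Phi_j^l\varepsilon]/\sigma_c=\mathbb E(\Phi_j^l)^2=\lambda_j\big(m_j/s_c^2+\psi_c(\pi_j^l)\big).$$
The columns of $\mathsf f_l$ have disjoint supports, so the vectors $\bar{\mathsf Y}_j^{l+1}$ are independent, with entries of variance $\alpha_c\mathbb E(\Phi_j^l)^2$. By (24) and (5), this is (25) at step $l+1$.

Under (25), $\theta^l-\theta$ has covariance $Q_l$. For fine enough smoothing, the loss therefore converges in probability to within $\gamma/4$ of $\tau(S_0Q_{l_0})$. The final projection is inactive with high probability. It also makes the loss uniformly integrable, which gives the bound on the risk.

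**Step 4: Privacy.** To release a scalar, a user rounds it to $[-d,d]\cap d^{-1}\mathbb Z$ and, with probability $d^{-2}$, replaces it by a uniform grid point. This is purely $O(\log d)$-differentially private. The type is read from the released label. The server rounds its broadcasts to the same grid, which takes $O(d\log d)$ bits per round.

For a finite budget, let $\iota=-\frac12\log\det(I-G_j)$. The density of $\tilde z_i$ given $z_i$, relative to $\mathcal N(0,I)$, is $\exp(\iota+(\|\tilde z_i\|^2-\|\xi_i\|^2)/2)$. The user replaces $\tilde z_i$ by a fresh standard Gaussian vector if $\|\tilde z_i\|^2-\|\xi_i\|^2>2d^{2/3}$. Independently, it does the same with probability $d^{-2}$.

For every input, the relative density of the output then lies in $[d^{-2},\,1+e^{\iota+d^{2/3}}]$. By composition and (22), the total pure privacy cost is at most $\iota+d^{2/3}+O(\log d)\le\rho_c$.

Under the model, $\xi_i$ is standard Gaussian, and so is $\tilde z_i$ for each fixed $G_j$. By $\chi^2$ concentration and a union bound over users and types, no replacement occurs with probability $1-o(1)$. The iteration is Lipschitz and the cutoffs vanish near the boundaries of the $\mathcal Y_j$, so rounding changes the output by $o_P(\sqrt d)$. The risk bound is therefore unaffected. ∎

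### B.4 Proofs of the corollaries and the remark

*Proof of Corollary 2.* (a) The set $\{(t,tG):t\ge0,\ G\in\mathcal G(\rho)\}$ is a convex cone, and $K$ is linear in these variables. The objective is convex in $K$, and the constraints are convex by Lemma 5(a).

(b) We have $\operatorname{Tr}G_c\le2\rho_c$ and $t_c\le\sigma_c^{-2}$. So setting $G_c=0$ changes the objective and the constraints by $o(1)$. Now apply Lemma 5(b).

(c) The choice $G_c=(1-e^{-2\rho_c/d})I$ lies in $\mathcal G(\rho_c)$. It turns (1) into the program with $G_c=I$ and sample sizes $n_c^{\rm eff}$. By Lemma 5(a), increasing any $G_c$ preserves (4) and lowers the objective, so this is the non-private program.

In the isotropic transfer model, (1) is invariant under conjugating all the $G_c$ by one orthogonal matrix. By (a), we may average over this group. This gives an optimum with $G_c=g_cI$ and $g_c\le1-e^{-2\rho_c/d}$, and monotonicity completes the proof. ∎

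*Proof of Corollary 4.* By Corollary 2(c), $\mathcal R^{\rm fb}$ is the solution $v^*$ of (3). Consider a feasible point of (2) with value $v=\tau(Q)$, and put $x_j=\tau((I-G_j)(I-Q))\ge0$. The AM–GM inequality gives $\tau(G_j)\le g$, and we have $\sum_j\lambda_jm_j=s_1$. Since $Q\preceq I$,
$$\frac1v-1+\tau\big((Q-vI)^2\big)\le\tau(Q^{-1})-1\le\alpha_1g\sum_j\frac{\lambda_j}{\sigma_1^2+v+x_j}.$$
This implies $v\ge v^*$. Suppose that $v\to v^*$ along some sequence of feasible points. Then $\tau((Q-vI)^2)\to0$, so $x_j\ge(1-g)(1-v^*)-o(1)$ uniformly in $j$. In the limit, the displayed inequality contradicts (3). ∎

*Example for the remark in Section 4.1.* Take $C=2$, $W_0=W_1=W_2=I$, $\alpha_1=1/2$ and $\rho_1=\infty$. Fix $\alpha_2$, $\sigma_2$ and $\rho_2/d\in(0,\infty)$. By Corollary 2(c), as $\sigma_1\to0$, the value $\mathcal R^{\rm fb}$ tends to the solution of
$$\frac1{2v}=1+\frac{\alpha_2g}{\sigma_2^2+v},\qquad g=1-e^{-2\rho_2/d}.$$

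Now let the server broadcast the records of client 1 at polynomial precision, using $O(d^2\log d)$ bits. Given these records, $\theta$ is Gaussian. After recentering and whitening, Theorem 1(ii) applies to client 2, with $W_0=W_2$ equal to the square root of the posterior covariance.

As $\sigma_1\to0$, this matrix tends to a projection $\Pi$ of rank $d/2$. The choice $G=(1-e^{-4\rho_2/d})\Pi$ lies in $\mathcal G(\rho_2)$. It leads to the same equation with the larger value $g=1-e^{-4\rho_2/d}$. For small fixed $\sigma_1$, the resulting risk is therefore below $\mathcal R^{\rm fb}$ by a positive constant. ∎
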